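# Characterizing Small Integral Formulations of Combinatorial Disjunctive Constraints: Independent Branching and the Log-Rank Conjecture

Claude

*Autonomous unpublished manuscript*

**Abstract** SOS1 constraints, SOS2 constraints and the usual models of piecewise linear functions all restrict a vector to a union of faces of a simplex. Vielma and Nemhauser showed that a short independent branching scheme suffices to model such a constraint with few binary variables and extra constraints, and they asked for necessary conditions. We give necessary and sufficient conditions for *integral* binary formulations, whose LP relaxation projects to a 0/1 polytope in the original and binary variables. The conditions are exact up to a polynomial change in size that does not depend on the dimension of the simplex. Without continuous auxiliary variables, a small integral formulation exists if and only if there is a small independent branching scheme whose binary variables are linked by clauses. For faces of bounded dimension this condition is necessary even without integrality, provided that the formulation has no continuous auxiliary variables or has short rational coefficients. With continuous auxiliary variables, a small integral formulation exists if and only if there is a small scheme in which the sets fixed to zero depend affinely on the binary variables. Finally, continuous auxiliary variables can always be eliminated from integral formulations at quasi-polynomial cost if and only if the log-rank conjecture is true, and they cannot always be eliminated at polynomial cost.

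## 1 Introduction

Jeroslow and Lowe [12] determined which unions of polyhedra have a mixed integer binary formulation. Much less is known about which unions have a *small* one. We study this question for the combinatorial disjunctive constraint

$$\lambda\in U:=\bigcup_{i\in I}Q(S_i), \tag{1}$$

where $J=\bigcup_{i\in I}S_i$ is finite, $\Delta^J=\{\lambda\in\mathbb R^J_+:\sum_j\lambda_j=1\}$ and $Q(S)=\{\lambda\in\Delta^J:\lambda_j=0\ \forall j\notin S\}$.

Vielma and Nemhauser [21] found that several constraints of this form need only $O(\log|I|)$ binary variables and extra constraints. Their tool was an *independent branching scheme*, in which each binary variable chooses one of two prescribed sets of $\lambda$ variables to fix to zero. They closed by asking for necessary conditions, and for more general sufficient conditions, for such formulations to exist.

Huchette and Vielma [10] characterized the constraints that have an independent branching scheme and identified its minimum depth with a biclique cover number. Further schemes appear in [6,11,15], and the formulations obtained by assigning one code to each alternative are studied in [20]. These results describe the reach of particular constructions. For linear programming formulations, Yannakakis [22] characterized the minimum size over *all* constructions. We know of no corresponding result for mixed integer formulations of (1) whose size may be far below $|J|$.

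We obtain such a characterization for integral formulations, a class that contains the independent branching formulations of [21] and the binary embedding formulations of [20]. Size will mean the number of binary variables plus the number of extra constraints. For every constraint (1), the two minimum sizes in each row below are bounded by universal polynomials in each other.

| Formulations | Branching schemes |
|---|---|
| Integral, no continuous auxiliary variables | Independent, with clauses on the binary variables |
| Integral, continuous auxiliary variables allowed | Affine, with clauses on the binary variables |

Because the polynomials do not involve $|I|$ or $|J|$, we obtain necessary and sufficient conditions for integral formulations of polylogarithmic size. The first row says that, once clauses are allowed, independent branching accounts for every small integral formulation in the original and binary variables.

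It is then natural to ask whether the two rows differ. Continuous auxiliary variables are known to be needed in polynomial size descriptions of the convex hull of two general polytopes [5]. For (1), we show that the two rows are quasi-polynomially related if and only if the log-rank conjecture of communication complexity [14] holds.

Section 2 fixes the definitions and Section 3 proves the first characterization. In Section 4 we drop integrality when the sets $S_i$ have bounded size, as they do for triangulations in fixed dimension. Section 5 proves the second characterization and Section 6 compares the two. Section 7 discusses what remains open.

## 2 Formulations for Unions of Faces of a Simplex

We assume $|J|\ge2$. The ground set $\sum_j\lambda_j\le1$ of [21] reduces to ours by adding a slack index to every $S_i$. We write $\lambda(T)=\sum_{j\in T}\lambda_j$, and $e^j$ denotes a unit vector. A set $T\subseteq J$ is *feasible* if it is contained in some $S_i$. Thus $\lambda\in U$ exactly when its support is feasible.

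A *formulation* of (1) is a system

$$\lambda\in\Delta^J,\qquad A\lambda+By+Cx\le b,\qquad x\in\{0,1\}^k \tag{2}$$

with real coefficients whose projection onto $\lambda$ is $U$. Its *size* is $k+m$, where $m$ is the number of rows of $A$. Bounds on the continuous auxiliary variables $y$ count among these rows. After deleting linearly dependent columns of $B$, there are at most $m$ such variables. The formulation is *non-extended* if there are none.

A system (2) is *integral* if the projection of its LP relaxation onto $(\lambda,x)$ is a 0/1 polytope. Let $F(\lambda)$ be the set of $x$ such that $(\lambda,x)$ lies in this projection, and put

$$X_j=F(e^j)\cap\{0,1\}^k,\qquad P_j=\operatorname{conv}(X_j).$$

For a formulation of (1), every $X_j$ is nonempty. The following lemma is the familiar relation between Cayley embeddings and Minkowski sums (see [20]).

**Lemma 1** *A system (2) is integral if and only if*

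$$F(\lambda)=\sum_{j:\lambda_j>0}\lambda_jP_j\qquad\forall\lambda\in\Delta^J. \tag{3}$$

*In that case a binary $x$ lies in $F(\lambda)$ if and only if $x\in X_j$ for every $j$ in the support of $\lambda$. A conjunction of integral systems that share only the $\lambda$ variables is integral.*

*Proof* The 0/1 points of the projection are the points $(e^j,x)$ with $x\in X_j$, and the right side of (3) is the fiber of their convex hull over $\lambda$. The second claim holds because a binary vector is an extreme point of the cube. The third follows from $\sum_j\lambda_jP_j\times\sum_j\lambda_jP'_j=\sum_j\lambda_j(P_j\times P'_j)$. ∎

Integrality therefore amounts to two properties. The projected relaxation is *ideal*, meaning that $x$ is binary at its extreme points, and fixing all binary variables leaves a face of $\Delta^J$, possibly empty.

We will test whether $x\in X_j$ by linear optimization. For $x\in\{0,1\}^k$ let $c(x)_p=2^{p-1}(2x_p-1)$. Every binary $v$ satisfies

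$$c(x)\cdot(x-v)=\sum_{p=1}^k2^{p-1}|x_p-v_p|. \tag{4}$$

Distinct vectors $v$ give distinct values. Hence $c(x)$ has a unique maximizer $v_j(x)$ over $P_j$, and $x\in X_j$ if and only if $v_j(x)=x$.

A *literal* is $x_l$ or $1-x_l$, and $\bar\ell=1-\ell$ is the opposite of the literal $\ell$. A *clause* requires at least one of at most three distinct literals to equal one. We write $X_\Phi$ for the set of binary solutions of a set $\Phi$ of clauses. The notation $\operatorname{poly}(\cdot)$ always stands for a universal polynomial. We use two standard facts.

**(F1)** The output of a fixed polynomial time algorithm, on at most $s$ input bits and $s$ bits of fixed data, can be imposed by $\operatorname{poly}(s)$ clauses and additional binary variables [1, Chapter 6]. The algorithm may solve linear programs.

**(F2)** A feasible linear system in $q$ unknowns with data in $\{0,\pm1\}$ has a solution of encoding length $\operatorname{poly}(q)$, however many rows it has. The affine hull of a subset of $\{0,1\}^q$ is defined by equations of total encoding length $\operatorname{poly}(q)$ [19, Chapter 10].

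## 3 Branching and Non-extended Formulations

We add one ingredient to independent branching. The binary variables may be subject to clauses that do not involve $\lambda$.

**Definition 1** *(Constrained Scheme)* A constrained independent branching scheme, or constrained scheme, for (1) consists of pairs $\{L_l,R_l\}_{l=1}^k$ of subsets of $J$ and a set $\Phi$ of clauses such that

$$\lambda\in\Delta^J,\qquad \lambda(J\setminus L_l)\le x_l,\quad \lambda(J\setminus R_l)\le1-x_l\quad\forall l,\qquad x\in X_\Phi \tag{5}$$

is a formulation of (1). Its size is $k+|\Phi|$.

For $\Phi=\emptyset$ this is an independent branching scheme in the sense of [21], and (5) is integral by Lemma 1. In general (5) is not integral. Variables with $L_l=R_l=J$ serve only in the clauses. We call $x_l$ a *switch* for a set $T$ if $L_l=J$ and $R_l=J\setminus T$, so that turning it on fixes $\lambda(T)$ to zero.

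The following example shows that no characterization can omit the clauses.

**Example 1** Let $J=\{0,1\}^q\times\{1,2\}$, and let the alternatives be the pairs $\{(i,1),(i',2)\}$ with $i\ne i'$. Use $q$ binary variables to spell $i$ and $q$ more to spell $i'$, as in the SOS1 formulation of [21]. Requiring the two words to differ takes $O(q)$ clauses and variables, so there is a constrained scheme of size $O(q)$.

Without clauses, each infeasible pair $\{(i,1),(i,2)\}$ needs an $l$ for which one element is outside $L_l$ and the other is outside $R_l$. Two words $i\ne i'$ cannot use the same $l$ with the same orientation, since that would exclude the feasible pair $\{(i,1),(i',2)\}$. An ordinary independent branching scheme therefore has depth at least $2^{q-1}$.

We first show that constrained schemes are necessary. The main point is that membership in $X_j$, which is defined by inequalities, can be decided by equations chosen without knowledge of $j$.

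**Theorem 1** *If (1) has an integral non-extended formulation of size $s$, with arbitrary real coefficients, then it has a constrained scheme of size $\operatorname{poly}(s)$.*

*Proof* Let $J_0\subseteq J$ contain one index for each distinct polytope $P_j$, and let $Z=\sum_{j\in J_0}P_j$. By Lemma 1, $Z/|J_0|$ is the fiber over the barycenter of $Q(J_0)$. Since the formulation is non-extended, $Z$ has at most $m+2k$ facets.

Every edge of $Z$ is parallel to an edge of some $P_j$. So the direction space of every face of $Z$ is spanned by vectors in $\{0,\pm1\}^k$. By Cramer's rule, its orthogonal complement has an integer basis with entries of absolute value at most $k!$. Choosing equations for $Z$ and normals for its facets from such bases gives

$$Z=\{z:Dz\le\eta\},$$

where $D$ is an integer matrix with at most $m+4k$ rows and entries bounded by $k!$, and $\eta_\rho=\max_{z\in Z}D_\rho z$. Let $h_{\rho j}=\max_{v\in P_j}D_\rho v$. These are integers of absolute value at most $k\cdot k!$, and $\eta_\rho=\sum_{j\in J_0}h_{\rho j}$.

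For binary $x$, the unique maximizer of $c(x)$ over $Z$ is $z(x)=\sum_{j\in J_0}v_j(x)$. Let $\tau(x)$ be the set of rows tight at $z(x)$. These rows have rank $k$. For $\rho\in\tau(x)$, the inequalities $D_\rho v_j(x)\le h_{\rho j}$ with $j\in J_0$ add up to an equation, so each holds with equality. The same is then true for all $j\in J$. Thus $v_j(x)$ is the unique solution of these equations, and

$$x\in X_j\iff D_\rho x=h_{\rho j}\quad\forall\rho\in\tau(x). \tag{6}$$

In particular $(h_{\rho j})_\rho$ determines $X_j$, which gives $|J_0|\le(2k\cdot k!+1)^{m+4k}$. Hence $D$ and $\eta$ have encoding length $\operatorname{poly}(s)$, and $\tau(x)$ can be computed from $x$ by solving a linear program of that length.

Encode the integers of absolute value at most $k\cdot k!$ by binary words of a common length $\operatorname{poly}(k)$. For each row $\rho$, position $i$ and bit $\epsilon$, introduce a switch for the set

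$$\{j:\text{bit } i \text{ of } h_{\rho j}\text{ is not }\epsilon\}.$$

Using (F1), require this switch to be on exactly when $\rho\in\tau(x)$ and bit $i$ of $D_\rho x$ is $\epsilon$. By (6), the indices not fixed to zero are exactly those with $x\in X_j$. By Lemma 1, the union of the resulting faces over all $x\in\{0,1\}^k$ is $U$. ∎

For the converse we must impose the clauses without losing integrality. We let one part of $J$ enforce packing constraints and the other part enforce covering constraints. The reason this works is related to the simple facet structure of Cayley sums of anti-blocking polytopes found in [4]; we give a direct proof. We say that a set $H\subseteq J$ *splits* $T$ if $T$ meets both $H$ and $J\setminus H$.

**Theorem 2** *If (1) has a constrained scheme of size $s$, then it has an integral non-extended formulation of size $O(s\min\{s,\log|J|\})$ whose constraint matrix has entries in $\{0,\pm1\}$.*

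*Proof* By introducing copies of a variable linked by a cycle of implications, we may assume that each variable occurs in at most three clauses. The size remains $O(s)$. Let $N(x_l)=J\setminus R_l$ and $N(1-x_l)=J\setminus L_l$, so that $N(\ell)$ is the set fixed to zero when $\ell=1$. Since singletons are feasible, $N(\ell)\cap N(\bar\ell)=\emptyset$.

Form a list of clauses $K$, each with a set $J_K\subseteq J$:

- the clauses of $\Phi$, with $J_K=J$;
- the clause $\{x_l,1-x_l\}$ for every $l$, with $J_K=J$;
- the clause $\{\ell\}$ for every literal $\ell$, with $J_K=N(\bar\ell)$.

Give each occurrence $o$ of a literal $\ell_o$ in this list its own binary variable $u_o$. For a set $H\subseteq J$, consider the following system of size $O(s)$ over $\lambda\in\Delta^J$:

$$\sum_{o\in K}u_o\ge\lambda(J_K\setminus H)\qquad\forall K, \tag{7a}$$

$$u_o\le1-\lambda(N(\ell_o)\cap H)\qquad\forall o, \tag{7b}$$

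$$u_o+u_{o'}\le2-\lambda(H)\qquad\forall o,o'\text{ with }\ell_{o'}=\bar\ell_o. \tag{7c}$$

*Validity.* If $(\lambda,x)$ satisfies (5), then giving each $u_o$ the value of $\ell_o$ satisfies (7).

Conversely, suppose that $u$ is binary, $(\lambda,u)$ satisfies (7) and $H$ splits the support of $\lambda$. Call a literal true if it has an occurrence with $u_o=1$. By (7c), opposite literals are not both true. By (7a) for the first two groups of clauses, the true literals define a point $x\in X_\Phi$. If $\ell$ is true, then (7b) gives $\lambda(N(\ell)\cap H)=0$, and (7a) for the clause $\{\bar\ell\}$ gives $\lambda(N(\ell)\setminus H)=0$. Hence (5) holds and $\lambda\in U$.

*Integrality.* Let $(\lambda,u)$ lie in the LP relaxation of (7) and put $t=\lambda(H)$. Write $u_o=u'_o+u''_o$ with $u''_o=\min\{u_o,1-t\}$. Then (7) implies

$$u'_o\le t-\lambda(N(\ell_o)\cap H),\qquad u'_o+u'_{o'}\le t,\qquad\sum_{o\in K}u''_o\ge\lambda(J_K\setminus H), \tag{8}$$

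where $o,o'$ are opposite occurrences. Draw $j$ with probability $\lambda_j$, and define a random binary vector $\hat u$ as follows.

Suppose that $j\in H$. For each variable $x_l$, partition $[0,t)$ into intervals of lengths $\lambda_i$, $i\in H$, with the indices in $N(1-x_l)$ first and those in $N(x_l)$ last. Draw $\theta$ uniformly from the interval of $j$. An occurrence of $x_l$ gets $\hat u_o=1$ when $\theta<u'_o$, and an occurrence of $1-x_l$ gets $\hat u_o=1$ when $\theta\ge t-u'_o$. By the first two inequalities of (8), $(e^j,\hat u)$ satisfies (7b) and (7c). It satisfies (7a) trivially.

Suppose that $j\notin H$. For each clause $K$, partition a circle of length $1-t$ into arcs of lengths $\lambda_i$, $i\notin H$, beginning with the indices in $J_K$. From the same starting point, lay arcs of lengths $u''_o$, $o\in K$, end to end. Draw $\theta$ uniformly from the arc of $j$, and set $\hat u_o=1$ when the arc of $o$ contains $\theta$. By the last inequality of (8), $(e^j,\hat u)$ satisfies (7a). It satisfies (7b) and (7c) trivially.

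The two cases contribute $u'_o$ and $u''_o$ to the expectation of $\hat u_o$. So $(\lambda,u)$ is a convex combination of feasible 0/1 points.

*Choice of the sets $H$.* Every infeasible set is split by some $L_l$ or $R_l$. Otherwise (5) would treat all its elements alike, and it would be feasible because singletons are. Every infeasible set is also split by one of the $\lceil\log_2|J|\rceil$ sets given by the digits of a binary numbering of $J$. Take the smaller of these two families and impose (7), with new binary variables, for each of its members. The result is a formulation of (1), and it is integral by Lemma 1. ∎

**Example 1 continued** It is enough here to impose (7) for $H=\{0,1\}^q\times\{1\}$, together with the SOS1 formulation of [21] on each half of $J$. This gives an integral non-extended formulation of size $O(\log|I|)$, although every ordinary independent branching scheme has depth $\Omega(\sqrt{|I|})$.

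## 4 Modeling Piecewise Linear Functions

For a piecewise linear function on a triangulation in $\mathbb R^n$, the sets $S_i$ are the vertex sets of the simplices and have $n+1$ elements. In this section we show that when the sets $S_i$ are small, constrained schemes are necessary for a much larger class of formulations.

We need a theorem of Rothvoß [18, Theorem 6 of the arXiv version]. Let a nonempty 0/1 polytope $P\subseteq\mathbb R^k$ be the projection of a polyhedron defined by $s$ real inequalities, and let $0<\varepsilon<1$. Then there is a rational linear system of encoding length $\operatorname{poly}(k,s,\log(1/\varepsilon))$ whose projection contains $P$ and lies within Euclidean distance $\varepsilon$ of $P$.

**Lemma 2** *For an integral formulation of size $s$ and each $j\in J$, there is a string of length $\operatorname{poly}(s)$ from which a fixed polynomial time algorithm computes $v_j(x)$ for any binary $x$.*

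*Proof* The polytope $P_j=F(e^j)$ is the projection of a polyhedron with $m+2k$ inequalities. Take the system of [18] for $\varepsilon=2^{-k-1}$. Since $\|c(x)\|_2<2^k$, maximizing $c(x)$ over it and rounding down gives $c(x)\cdot v_j(x)$. By (4), the binary digits of $c(x)\cdot(x-v_j(x))$ determine $v_j(x)$. ∎

The next lemma confines the support of $\lambda$ to a short list. Its proof uses the Chinese remainder sieve from group testing [8].

**Lemma 3** *Give each $j\in J$ a label $w(j)\in\{0,1\}^q$. Let $\mathcal A$ be a set of lists of $d$ words in $\{0,1\}^q$ that is a projection of the solution set of at most $\sigma$ clauses on at most $\sigma$ variables. Suppose that a nonempty set is feasible if and only if some list in $\mathcal A$ contains the labels of all its elements. Then (1) has a constrained scheme of size $O(\sigma)+\operatorname{poly}(q,d)$.*

*Proof* Read words as integers and let the clauses choose a list in $\mathcal A$. For each of the first $dq$ primes $\pi$ and each residue $a$, introduce a switch for $\{j:w(j)\equiv a \pmod\pi\}$. Turn it on exactly when no listed word has residue $a$ modulo $\pi$.

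An index whose label is listed is not fixed to zero. If $w(j)$ is not listed, the product of its differences from the listed words is a nonzero integer of absolute value less than $2^{dq}$. One of the primes does not divide it, so $\lambda_j$ is fixed to zero. ∎

**Theorem 3** *Suppose that $|S_i|\le d$ for all $i$ and that (1) has a formulation of size at most $s$.*

*(a) If the formulation is integral, then (1) has a constrained scheme of size $\operatorname{poly}(s,d)$.*

*(b) If the formulation is non-extended, or if each of its coefficients is rational with encoding length at most $s$, then (1) has a constrained scheme of size $2^d\operatorname{poly}(s,d)$.*

*Proof* (a) Label $j$ by the string of Lemma 2. Accept a list if there is a binary $x$ for which the algorithm of that lemma returns $x$ on every listed string. Lemma 1 shows that the hypothesis of Lemma 3 holds, and (F1) bounds $\sigma$.

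(b) For each binary $x$, the indices $j$ with $x\in X_j$ form a feasible set, by convexity. Thus $|J|\le d2^k$, and we can make labels distinct by including a serial number. We claim that there are labels of length $\operatorname{poly}(s,d)$ and a polynomial time test with the following property. For $n\le d$, the set $\{j_1,\dots,j_n\}$ is feasible if and only if the test accepts $(w(j_1),\dots,w(j_n),x)$ for some binary $x$.

In the rational case, the label of $j$ contains column $j$ of $A$. The test decides whether some $y$ satisfies (2) at $x$ and $\lambda=\frac1n\sum_ie^{j_i}$.

In the non-extended case, let $f_{\rho j}(x)=A_{\rho j}+C_\rho x-b_\rho$. After positive scaling, the signs of $f_{\rho j}$ on $\{0,1\}^k$ are expressed by conditions of the form $\ge1$, $=0$ and $\le-1$. By (F2), an affine function of encoding length $\operatorname{poly}(k)$ has the same signs. The label of $j$ contains such a function for each row $\rho$.

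Now take $\lambda$ proportional to $\sum_i\varepsilon^ie^{j_i}$. If $\varepsilon>0$ is small enough, then for every row $\rho$ and every binary $x$, row $\rho$ holds at $(\lambda,x)$ exactly when the first nonzero term of

$$f_{\rho j_1}(x),\dots,f_{\rho j_n}(x)$$

is negative or all terms vanish. The test checks this condition. The support of $\lambda$ is $\{j_1,\dots,j_n\}$, so the claim follows.

Let $\mathcal A$ consist of the lists all of whose nonempty sublists pass the test, each with its own $x$. By (F1) we may take $\sigma=2^d\operatorname{poly}(s,d)$. The labels of a nonempty feasible set, padded by repetition, form a list in $\mathcal A$. Conversely, a nonempty set whose labels occur in a list in $\mathcal A$ corresponds to a sublist, and so is feasible. Lemma 3 applies. ∎

Theorems 2 and 3 give the following corollary. It applies in particular to the constraint on $\lambda$ for triangulations in any fixed dimension.

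**Corollary 1** *For a family of constraints (1) in which $\max_i|S_i|$ is bounded, the existence of any one of the following, with size $\operatorname{poly}(\log|I|)$, implies the existence of all the others:*

1. *a constrained scheme;*
2. *a non-extended formulation;*
3. *a formulation with rational coefficients of encoding length $\operatorname{poly}(\log|I|)$;*
4. *an integral formulation;*
5. *an integral non-extended formulation.*

## 5 Extension to Continuous Auxiliary Variables

We return to sets $S_i$ of arbitrary size. In a constrained scheme, the indicator vector of the set fixed to zero by $x_l$ is an affine function of $x_l$ alone. We now let such a vector depend affinely on all the binary variables.

**Definition 2** *(Affine Scheme)* An affine branching scheme for (1) consists of a set $\Phi$ of clauses on $k$ variables and affine maps $a_1,\dots,a_t:\mathbb R^k\to\mathbb R^J$ such that $a_p(x)\in\{0,1\}^J$ for all $p$ and all $x\in X_\Phi$, and

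$$U=\bigcup_{x\in X_\Phi}\{\lambda\in\Delta^J:a_p(x)\cdot\lambda=0\ \ \forall p\}.$$

Its size is $k+t+|\Phi|$.

**Theorem 4** *If (1) has an integral formulation of size $s$, with arbitrary real coefficients, then it has an affine scheme of size $\operatorname{poly}(s)$. The maps can be taken in the form $a_p=\sum_{l=1}^r\alpha_{pl}g_l$, where $r\le s+1$, the $g_l\in\mathbb R^J$ are fixed vectors and the $\alpha_{pl}$ are binary variables of the scheme.*

*Proof* Let $V(x)$ be the 0/1 matrix with columns $v_j(x)$. By (3), $V(x)\lambda$ is the unique maximizer of $c(x)$ over $F(\lambda)$.

The set $F(\lambda)$ depends only on $A\lambda$. Suppose that $A\mu=0$ and $\sum_j\mu_j=0$. Moving a relative interior point of $\Delta^J$ slightly in direction $\mu$ leaves the fiber unchanged, so $V(x)\mu=0$. Every row of $V(x)$ therefore lies in the space $\mathcal L$ spanned by the rows of $A$ and the all-ones vector. Its dimension $r$ is at most $m+1$.

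It follows that $\mathcal L$ contains each of the 0/1 vectors

$$a_p=\bigl(|v_j(x)_p-x_p|\bigr)_{j\in J},\qquad p=1,\dots,k.$$

Their common zeros are the indices $j$ with $x\in X_j$.

Choose indices $j_1,\dots,j_r$ and a basis $g_1,\dots,g_r$ of $\mathcal L$ that forms an identity matrix on these indices. Then $a_p=\sum_l\alpha_{pl}g_l$ with $\alpha_{pl}=|v_{j_l}(x)_p-x_p|$. These coefficients involve only $r$ of the polytopes $P_j$. By Lemma 2 and (F1), they can be computed from $x$ by $\operatorname{poly}(s)$ clauses. By Lemma 1, the result is an affine scheme for (1). ∎

For the converse we must model the bilinear condition $a_p(x)\cdot\lambda=0$ integrally. We repeat each bit of $x$ many times, and remove from the resulting cube the vertices that a given $j$ forbids. Cubes with vertices removed are studied in [13]. To describe exponentially many cuts compactly we dualize a separation problem, following Martin [16].

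**Lemma 4** *Let $\Phi$ be a satisfiable set of clauses on $k\ge1$ variables. Let $a:\mathbb R^k\to\mathbb R^J$ be a linear map with matrix entries in $[-1,1]$ such that $a(X_\Phi)\subseteq\{0,1\}^J$. Let $\tilde x$ denote the $k\times3k$ matrix all of whose columns equal $x$. Then*

$$G=\operatorname{conv}\{(e^j,u):u\in\{0,1\}^{k\times3k},\ u\ne\tilde x\text{ for all }x\in X_\Phi\text{ with }a(x)_j=1\}$$

*is the projected LP relaxation of a system (2) with $O(k+|\Phi|)$ extra constraints.*

*Proof* Let $\Pi=\Delta^J\times[0,1]^{k\times3k}$ and

$$\delta(u,\xi)=\sum_{l,i}\bigl(u_{li}(1-\xi_l)+(1-u_{li})\xi_l\bigr).$$

For binary $\xi$ this is the $\ell_1$ distance from $u$ to $\tilde\xi$. Let $P_\Phi$ be the set of $\xi\in[0,1]^k$ at which the literals of each clause sum to at least one. Consider the inequalities

$$\delta(u,\xi)\ge a(\xi)\cdot\lambda. \tag{9}$$

Let $G_1$ and $G_2$ be the subsets of $\Pi$ defined by (9) for all $\xi\in X_\Phi$ and for all $\xi\in P_\Phi$, respectively. Clearly $G_2\subseteq G_1$. We show that $G_1\subseteq G\subseteq G_2$.

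For distinct $x,x'\in X_\Phi$ we have $\delta(u,x)+\delta(u,x')\ge3$, while each right side in (9) is at most one. So at most one of these inequalities is tight at any point. An extreme point of $G_1$ that is not a vertex of $\Pi$ must then lie inside an edge of $\Pi$, at whose ends the slack of one inequality has strictly opposite signs. This is impossible, because the slack is an integer at the vertices of $\Pi$ and changes by at most one along an edge. The vertices of $\Pi$ that lie in $G_1$ are the points defining $G$. Hence $G_1\subseteq G$.

Next let $(e^j,u)$ be one of these points and let $\xi\in P_\Phi$. Let $z_l$ be a majority value in row $l$ of $u$, let $n_l$ be the number of entries of that row that differ from $z_l$, and put $n=\sum_ln_l$. Then

$$\delta(u,\xi)=n+\sum_l(3k-2n_l)\,|\xi_l-z_l|.$$

Since $a(\xi)_j\le k$, inequality (9) holds if $n\ge k$. Otherwise $\delta(u,\xi)\ge n+k\|\xi-z\|_1$, and there are two cases.

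- If $z\notin X_\Phi$, then $z$ violates a clause whose inequality $\xi$ satisfies. So $\|\xi-z\|_1\ge1$ and $\delta(u,\xi)\ge k$.
- If $z\in X_\Phi$, then $n\ge a(z)_j$ by the choice of $u$. So $\delta(u,\xi)\ge a(z)_j+\|\xi-z\|_1\ge a(\xi)_j$.

This proves that $G=G_2$.

Finally, write $P_\Phi=\{\xi:\Gamma\xi\ge\gamma\}$, with $2k+|\Phi|$ rows. The slack of (9) has the form $f_0(u)+f(\lambda,u)\cdot\xi$ with $f_0$ and $f$ affine. By LP duality, it is nonnegative on $P_\Phi$ exactly when some $y\ge0$ satisfies $\Gamma^Ty=f(\lambda,u)$ and $\gamma\cdot y+f_0(u)\ge0$. ∎

It remains to make all copies of $x$ agree without losing integrality. For this we combine variable splitting [9] with the convex hull construction of Balas [2].

**Theorem 5** *If (1) has an affine scheme of size $s$, then it has an integral formulation of size $\operatorname{poly}(s)$.*

*Proof* Let $\mathcal L$ be the span of the vectors $a_p(x)$ with $x\in X_\Phi$. Its dimension $r$ is at most $t(k+1)$, and we may assume $r\ge1$. Choose a basis among these vectors and let $\mathcal H$ be the family of their supports. If no member of $\mathcal H$ splits $T$, then every $a_p(x)$ is constant on $T$, and $T$ is feasible because singletons are. So every infeasible set is split by a member of $\mathcal H$.

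*Normalization.* In a matrix whose rows form a basis of $\mathcal L$, choose $r$ columns $j_1,\dots,j_r$ with determinant of largest absolute value. By Cramer's rule, the basis $g_1,\dots,g_r$ that forms an identity matrix on these columns has entries in $[-1,1]$. For $x\in X_\Phi$ we have $a_p(x)=\sum_l\alpha_{pl}g_l$, where $\alpha_{pl}=a_p(x)_{j_l}\in\{0,1\}$. By (F2), $\alpha_{pl}$ agrees on $X_\Phi$ with an affine function of encoding length $\operatorname{poly}(s)$. By (F1), we can add the $\alpha_{pl}$ as variables of the scheme. Thus, after a polynomial increase in size, every $a_p$ satisfies the hypothesis of Lemma 4.

*Separate copies.* Take the system of Lemma 4 for each $p$, on separate variables. For each clause of $\Phi$, also take new copies of its variables and impose the clause on them. A cube cut by a single clause inequality is a 0/1 polytope. By Lemma 1, the conjunction of all these systems is integral. Write it as

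$$\hat A\lambda+\hat By+\hat Cu\le\hat b,$$

including the bounds $0\le u\le1$, and let $Y_j$ be its set of binary vectors $u$ at $\lambda=e^j$. Let $E$ be the linear map that writes each $x_l$ into all of its copies. For binary $x$, we have $Ex\in Y_j$ exactly when $x\in X_\Phi$ and $a_p(x)_j=0$ for all $p$. Hence a nonempty set $T$ is feasible if and only if

$$Ex\in Y_j\quad\forall j\in T\qquad\text{for some binary }x. \tag{10}$$

*Making the copies agree.* Fix $H\in\mathcal H$ and define sets of binary vectors

$$W_j=\begin{cases}\{(u,u',x):u\in Y_j,\ u'=Ex\}&\text{if }j\in H,\\ \{(u,u',x):u=Ex,\ u'\in Y_j\}&\text{if }j\notin H.\end{cases}$$

If $T$ is feasible, the sets $W_j$ with $j\in T$ have a common element $(Ex,Ex,x)$. Conversely, if $H$ splits $T$, then any common element has $u=u'=Ex$, and $T$ is feasible by (10).

Let $\lambda^H$ be obtained from $\lambda$ by replacing the entries outside $H$ with zeros. Consider the following system, in which $u,u',x$ are binary and all other auxiliary variables are continuous:

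$$\begin{gathered}x=\xi+\xi',\qquad u=\mu+E\xi',\qquad u'=E\xi+\mu',\\ 0\le\xi_l\le\lambda(H),\qquad0\le\xi'_l\le\lambda(J\setminus H)\qquad\forall l,\\ \hat A\lambda^H+\hat By+\hat C\mu\le\lambda(H)\,\hat b,\qquad\hat A\lambda^{J\setminus H}+\hat By'+\hat C\mu'\le\lambda(J\setminus H)\,\hat b.\end{gathered} \tag{11}$$

By (3), the last line says that $\mu\in\sum_{j\in H}\lambda_j\operatorname{conv}(Y_j)$ and $\mu'\in\sum_{j\notin H}\lambda_j\operatorname{conv}(Y_j)$. This remains true when $\lambda(H)$ or $\lambda(J\setminus H)$ is zero, because the bounds then force the corresponding vector to be zero. So the relaxation of (11) has fiber $\sum_j\lambda_j\operatorname{conv}(W_j)$ over $\lambda$, and (11) is integral.

The conjunction of (11) over all $H\in\mathcal H$, with separate auxiliary variables, is an integral formulation of (1) of size $\operatorname{poly}(s)$. ∎

## 6 Eliminating Continuous Auxiliary Variables

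A constrained scheme builds the sets fixed to zero as unions of a few sets. An affine scheme builds them as linear combinations of a few vectors. For a 0/1 matrix $M$, let $\operatorname{cov}(M)$ be the least number of all-ones submatrices that cover its ones. Let $\beta(r)$ be the largest value of $\operatorname{cov}(M)$ over 0/1 matrices of real rank at most $r$. We show that $\beta$ governs the cost of eliminating continuous auxiliary variables.

We begin with a lower bound that does not require integrality.

**Lemma 5** *Suppose that (1) has a non-extended formulation with $k$ binary variables and $m$ extra constraints. Then there is a family of at most $2m\min\{k+1,\lceil\log_2|J|\rceil\}$ subsets of $J$ such that the complement of every maximal feasible set is a union of members of the family.*

*Proof* Let $S$ be a maximal feasible set. Finitely many polytopes $\{\lambda\in\Delta^J:A\lambda\le b-Cx\}$ cover $Q(S)$. One of them therefore contains a neighborhood, within $Q(S)$, of a relative interior point $\lambda$ of $Q(S)$. Every row $\rho$ tight at $\lambda$ satisfies $A_{\rho i}=b_\rho-C_\rho x$ for all $i\in S$. For $j\notin S$, any move from $\lambda$ towards $e^j$ by a small positive step leaves $U$. So one of these rows has $A_{\rho j}>b_\rho-C_\rho x$.

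For each row $\rho$, give distinct words of $k+1$ bits to the at most $2^k$ values of $b_\rho-C_\rho x$, and one further word to all other numbers. Alternatively, give distinct words of $\lceil\log_2|J|\rceil$ bits to the distinct entries of the row. Take the sets

$$\{j:\text{bit }i\text{ of the word of }A_{\rho j}\text{ is }\epsilon\}$$

for all rows $\rho$, positions $i$ and bits $\epsilon$. For every $j\notin S$, one of them contains $j$ and misses $S$. ∎

**Example 2** Consider the cardinality constraint that allows at most $K$ of $n$ variables to be nonzero. It is observed in [21] that for $K=n/2$ the standard formulation has size $O(\log|I|)$. This does not extend to all $K$. For $K<n$, the family of Lemma 5 separates every $K$-set from every other index. By Bassalygo's bound (see [7]), such a family has at least $\min\{n,\binom{K+2}2\}$ members. For $K=\lfloor\sqrt n\rfloor$, every non-extended formulation therefore has $\Omega(n/\log n)$ extra constraints, whereas $\log|I|=O(\sqrt n\log n)$.

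**Theorem 6**

*(a) If (1) has an integral formulation of size $s$, then it has a constrained scheme of size $\operatorname{poly}(s,\beta(s+1))$.*

*(b) For every $r\ge1$ there is a constraint (1) that has an integral formulation of size $\operatorname{poly}(r)$, and all of whose non-extended formulations have size at least $\sqrt{2\beta(r)}-1$.*

*Proof* (a) Take the affine scheme of Theorem 4. The vectors $a_p$, over all $p$ and all solutions of the clauses, are the rows of a 0/1 matrix of rank at most $r\le s+1$. Cover its ones by at most $\beta(s+1)$ all-ones submatrices, with column sets $T_1,T_2,\dots$. The support of each $a_p$ is the union of the sets $T_i$ that it contains.

Let $V_i$ be the set of $\alpha\in\{0,1\}^r$ for which $\sum_l\alpha_lg_l$ equals one throughout $T_i$. It consists of the binary points of an affine subspace, and so equals the set of binary points of its own affine hull. By (F2), membership in $V_i$ can be tested with equations of encoding length $\operatorname{poly}(s)$.

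Keep the clauses of the affine scheme. Add a switch for each $T_i$, and turn it on exactly when $(\alpha_{pl})_l\in V_i$ for some $p$. These switches fix the same variables to zero as the affine scheme does.

(b) Take a 0/1 matrix $M$ of rank $r'\le r$ with $\operatorname{cov}(M)=\beta(r)$, and let $J_0$ be its set of columns. Choose a basis $g_1,\dots,g_{r'}$ of its row space that forms an identity matrix on columns $j_1,\dots,j_{r'}$. Put

$$a(\alpha)=\sum_l\alpha_lg_l,\qquad V=\{\alpha\in\{0,1\}^{r'}:a(\alpha)\in\{0,1\}^{J_0}\}.$$

Every row of $M$ equals $a(\alpha)$ for some $\alpha\in V$.

The conditions $a(\alpha)_j^2=a(\alpha)_j$ are linear equations in the binary vector of products $(\alpha_l\alpha_{l'})_{l\le l'}$. So $\alpha\in V$ exactly when this vector lies in the affine hull of the product vectors of the members of $V$. By (F2) and (F1), $V$ is a projection of the solution set of $\operatorname{poly}(r)$ clauses, however large $M$ is.

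Form $J$ by adding two indices to $J_0$ for each $l$. Extend $a(\alpha)$ to them by the values $\alpha_l$ and $1-\alpha_l$. For $\alpha\in V$, let $S_\alpha$ be the zero set of the extended vector. The new indices make the sets $S_\alpha$ pairwise incomparable. They cover $J$, because $0\in V$ and, for each $l$, some row of $M$ has a one in column $j_l$.

The constraint with alternatives $S_\alpha$ has an affine scheme of size $\operatorname{poly}(r)$, with $t=1$. By Theorem 5 it has an integral formulation of size $\operatorname{poly}(r)$.

Now take any non-extended formulation of this constraint. Each set $T$ in the family of Lemma 5 gives an all-ones submatrix of $M$, with columns $T\cap J_0$ and with the rows for which $S_\alpha\cap T=\emptyset$. Since every $S_\alpha$ is maximal, these submatrices cover the ones of $M$. Hence

$$\beta(r)\le2m(k+1)\le\tfrac12(m+k+1)^2.\qquad∎$$

The log-rank conjecture asserts that the deterministic communication complexity $D(M)$ of a 0/1 matrix of rank $r$ is at most $\operatorname{poly}(\log r)$. A protocol partitions $M$ into at most $2^{D(M)}$ constant submatrices. In the other direction, Lovász and Saks [14] proved that

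$$D(M)=O\bigl((1+\log\operatorname{cov}(M))(1+\log r)\bigr).$$

The conjecture is therefore equivalent to the bound $\beta(r)\le2^{\operatorname{poly}(\log r)}$.

**Corollary 2** *The following statements are equivalent.*

1. *The log-rank conjecture is true.*
2. *Every constraint (1) with an integral formulation of size $s$ has a constrained scheme of size $2^{\operatorname{poly}(\log s)}$.*
3. *Every such constraint has an integral non-extended formulation of size $2^{\operatorname{poly}(\log s)}$.*
4. *Every such constraint has a non-extended formulation of size $2^{\operatorname{poly}(\log s)}$.*

*Proof* Statement 1 implies 2 by Theorem 6(a), and 2 implies 3 by Theorem 2. Statement 3 clearly implies 4, and 4 implies 1 by Theorem 6(b). ∎

A polynomial bound is false unconditionally. Sharpening a result of [3], Pabbaraju [17, Corollary 4.1] constructed, for arbitrarily large $n$, 0/1 matrices whose ones can be partitioned into $2^{O(n)}$ all-ones submatrices, while covering their zeros takes $2^{\Omega(n^2)}$ all-zeros submatrices. The complements of these matrices have rank $2^{O(n)}$, so Theorem 6(b) gives the following.

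**Corollary 3** *For arbitrarily large $s$ there is a constraint (1) that has an integral formulation of size at most $s$, and all of whose non-extended formulations have size $s^{\Omega(\log s)}$.*

## 7 Conclusions

We have characterized, up to polynomials, the minimum size of integral binary formulations for unions of faces of a simplex. Without continuous auxiliary variables the answer is independent branching with clauses, and with them it is affine branching. The two sizes are polynomially related when the faces have bounded dimension. In general they are not, and whether they are quasi-polynomially related is equivalent to the log-rank conjecture.

Several questions remain. Our conversions lose a polynomial, so they characterize polylogarithmic size but not size $O(\log|I|)$. For faces of unbounded dimension, we do not know whether Theorem 1 holds without integrality, even for ideal formulations in which a binary assignment can select only part of a face. Formulations with general integer variables are not covered. Finally, the formulations of Theorems 2 and 5 may assign many binary vectors to one alternative. They therefore give no upper bound on the embedding complexity of [20], and we have not tested their computational behavior.
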